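# An Exact Data Piling Threshold for Two-Dimensional and Multilinear LDA with Balanced Formats and Separable Gaussian Noise

Claude

*Autonomous unpublished manuscript*

When samples are scarce, Linear Discriminant Analysis (LDA) maps all training points of a class to a single point. This is called data piling, and it underlies the equivalence between multiclass LDA and least squares. In this paper, we determine when piling is possible if the features are themselves learned by projecting the rows and columns of an image, or the modes of a tensor. The problem is to decide whether a random polynomial system has a real solution. We assume Gaussian classes with a common Kronecker product covariance, comparable side lengths, and fixed reduced dimensions that satisfy a balance condition. The condition covers equal reduced dimensions, one-sided projections, and piling of all features. We show that counting parameters gives the threshold to the last sample. If there are no more equations than parameters, exponentially many real solutions exist with probability tending to one. If there are more, almost surely none exists. When the equations outnumber the parameters by a fraction $\gamma\to0$, and the excess itself diverges, the smallest within-class scatter is $\exp(-(H+o(1))/\gamma)$ times its population value, for an explicit entropy $H$. We also derive consequences for real low-rank matrix recovery and for the rank of random real tensors.

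Additional Key Words and Phrases: Linear discriminant analysis, data piling, dimensionality reduction, random polynomial systems

## 1. INTRODUCTION

Stage annotation of embryo images is a typical small-sample problem: each observation is a large matrix, and labels are expensive. Ye et al. [2008] treat it in two steps. They shrink each feature matrix by a learned projection, a variant of two-dimensional LDA [Ye et al. 2004], and then apply LDA to the result. Their theory concerns the second step. Under condition C1,
$$\operatorname{rank}(S_t)=\operatorname{rank}(S_b)+\operatorname{rank}(S_w),$$
LDA is equivalent to least squares regression on a class indicator matrix, and the unregularized fit collapses every class to a point. This collapse is known as *data piling* [Ahn and Marron 2010]. For $n$ samples from $k$ classes with $d$ fixed features in general position, it occurs in all $k-1$ discriminant directions exactly when $n\le d+1$.

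The first step changes the question, because the features are now fitted too. Two-dimensional LDA was introduced largely to avoid singular scatter matrices. How many samples are needed before *no* row and column projection can pile the data?

A count of parameters gives a sample size that is enough. The difficulty is to show that nothing smaller works. Over the complex numbers, basic cases of the problem are settled by dimension theory and by the theory of quiver representations [Schofield 1992]. Over the reals, the count can fail on open sets of data. Topological methods give real solutions for special sizes [Hopf 1941; Xu 2018]. For rank-one projections of square matrices, they come within a logarithmic number of samples of the count, through non-immersion theorems [Davis 1984].

For Gaussian systems, expected numbers of real solutions have been studied extensively [Shub and Smale 1993; McLennan 2002; Bürgisser and Lerario 2020], but a large expectation does not make a solution likely. The closest result we know is that of Subag [2023], who proves concentration for independent, rotation-invariant polynomials on one sphere. Our equations live on products of Grassmannians, and the equations that come from one sample are dependent.

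In this paper, we answer the question for Gaussian classes with separable covariance, comparable side lengths, and a fixed balanced format (Section 2.2). The main findings are:

(1) With probability tending to one, piling is possible exactly when the number of equations is at most the number of parameters. The case of equality is included.

(2) Just above the threshold, the smallest within-class scatter is exponentially small in the reciprocal of the relative excess of samples, and we find the constant in the exponent. For ordinary LDA it is only quadratically small.

The proof draws on three existing ideas: the second moment of a smoothed solution count [Kahane 1985], the correction of a well-conditioned approximate solution to an exact one [Shub and Smale 1993; Montanari and Subag 2024], and tensors with uniform marginals [Gurvits 2004; Bryan et al. 2018]. The new step is to show that uniform marginals control both the second moment and the conditioning, even when there is no parameter to spare.

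## 2. METHODS

Each sample is an array of size $r_1\times\cdots\times r_m$ with $m\ge2$, identified with a vector in $\mathbb R^d$, $d=\prod_j r_j$. Images correspond to $m=2$. There are $n$ samples with fixed labels in $k$ nonempty classes, and $N=n-k\ge1$. The samples are independent and Gaussian, with arbitrary class means and a common positive definite covariance
$$\Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_m .$$
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 An Overview of Multilinear LDA

Let $S_w$, $S_b$, and $S_t=S_w+S_b$ be the within-class, between-class, and total scatter matrices, each normalized by $1/n$. A *multilinear projection* is a matrix $L=L_1\otimes\cdots\otimes L_m$, where $L_j\in\mathbb R^{r_j\times\ell_j}$ has full column rank. It produces $p=\prod_j\ell_j$ features. For $m=2$, it maps an image $A$ to $L_1^TAL_2$.

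Fix $1\le q\le p$, and call $(\ell_1,\dots,\ell_m;q)$ the *format*. Let $\mathcal M$ be the set of $q$-dimensional subspaces of $\mathbb R^d$ that lie in the range of some multilinear projection. A member of $\mathcal M$ is *piled* if $S_w$ vanishes on it. Thus a piled member exists exactly when some $L^TS_wL$ has nullity at least $q$. Piling imposes $qN$ equations, and $\mathcal M$ is described by
$$D=\sum_{j=1}^m\ell_j(r_j-\ell_j)+q(p-q) \tag{1}$$
parameters. To measure approximate piling, define
$$\omega=\min_X\ \frac{n}{qN}\operatorname{trace}\big((X^T\Sigma X)^{-1}X^TS_wX\big),$$
where $X\in\mathbb R^{d\times q}$ ranges over bases of members of $\mathcal M$. For fixed $X$, the quantity being minimized has mean one.

Multiplication by $\Sigma^{1/2}$ permutes $\mathcal M$. Moreover, $n\Sigma^{-1/2}S_w\Sigma^{-1/2}=Z^TZ$, where $Z\in\mathbb R^{N\times d}$ is a standard Gaussian matrix independent of the class centroids. We may therefore work with $\Sigma=I$ and orthonormal $X$. Then piling means $ZX=0$, and $\omega=\min_X\|ZX\|_F^2/(qN)$.

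### 2.2 Balanced Formats

A *core* is a matrix $G\in\mathbb R^{p\times q}$ with orthonormal columns. Every member of $\mathcal M$ has a basis
$$X=(U_1\otimes\cdots\otimes U_m)G, \tag{2}$$
where $G$ is a core and each $U_j\in\mathbb R^{r_j\times\ell_j}$ has orthonormal columns.

For an $\ell_j\times\ell_j$ matrix $B$, let $B^{(j)}=I\otimes\cdots\otimes B\otimes\cdots\otimes I$ act on mode $j$. For a symmetric $q\times q$ matrix $S$, define the partial trace $\tau_j(S)$ by
$$\operatorname{trace}\big(B\,\tau_j(S)\big)=\operatorname{trace}\big(B^{(j)}GSG^T\big)\quad\text{for all }B .$$
The core is *balanced* if $\tau_j(I_q)=(q/\ell_j)I$ for every $j$. The format is balanced if it has a balanced core.

PROPOSITION 2.1. *A format is balanced in each of the following cases: (i) $q=p$; (ii) $\ell_1=\cdots=\ell_m$; (iii) $m=2$ and $\ell_2=q\ell_1$.*

PROOF. In case (i), take $G=I$.

In case (ii), let $\ell$ be the common value. Split the index set $(\mathbb Z/\ell)^m$ into the cosets of its diagonal, and write $q=\sum_a q_a$ with one integer $0\le q_a\le\ell$ for each coset. On coset $a$, place an $\ell\times q_a$ matrix with orthonormal columns and rows of equal norm. Such a matrix exists by the Schur–Horn theorem. Distinct indices in a coset differ in every coordinate, so the coset contributes $(q_a/\ell)I$ to each partial trace.

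In case (iii), let the $b$-th column of $G$ be the $\ell_1\times q\ell_1$ matrix $\ell_1^{-1/2}[0,\dots,I,\dots,0]$, with the identity in block $b$. □

### 2.3 The Piling Threshold

Put $r=\min_jr_j$, and assume that $\max_jr_j\le\beta r$ for a fixed $\beta$. Unless stated otherwise, positive constants $c$ and $C$ depend only on the format and on $\beta$. The main result is the following theorem, proved in Appendix C.

THEOREM 2.1. *Assume the Gaussian model with separable covariance.*

*(a) For any format, if $q(n-k)>D$, then almost surely no member of $\mathcal M$ is piled.*

*(b) For a balanced format, if $q(n-k)\le D$, then with probability at least $1-Cr^{1-m}$ at least $e^{cr}$ members of $\mathcal M$ are piled.*

Part (b) cannot hold almost surely. Take the format $(1,1;1)$ with $r_1$ and $r_2$ even. Multiplication of complex polynomials gives $r_1+r_2-2=D$ real bilinear forms on $\mathbb R^{r_1}\times\mathbb R^{r_2}$ with no common zero on the product of the unit spheres. This property survives small perturbations, so it has positive probability.

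The balance condition cannot simply be dropped. Take the format $(2,5;3)$ with $r_2=3r_1$, so that $D/q=17r_1/3+O(1)$. A member of $\mathcal M$ is a three-dimensional space $E$ of $2\times5$ matrices, in suitable bases. The two rows define linear maps $f_1,f_2:E\to\mathbb R^5$, and the equation $f_1(x)=f_2(y)$ has a solution $(x,y)\ne0$. Any plane in $E$ containing $x$ and $y$ has format $(2,3;2)$. Part (a), applied to that format, excludes piling once $N>11r_1/2$.

The second theorem describes what happens just above the threshold. Its proof is in Appendix D. Let
$$\alpha_j=\frac{\ell_jr_j}{\sum_i\ell_ir_i},\qquad H=-\sum_j\alpha_j\log\alpha_j .$$

THEOREM 2.2. *Assume the same model, and fix $\beta$ and a balanced format. Let $r\to\infty$ with $q(n-k)=(1+\gamma)D$, where $\gamma\to0$ and $\gamma r\to\infty$. Then*
$$\gamma\log(1/\omega)-H\longrightarrow0\quad\text{in probability.}$$

For square images and $\ell_1=\ell_2$, this reads $\omega=2^{-(1+o(1))/\gamma}$. In ordinary LDA with $q=1$, the corresponding quantity is the least eigenvalue of a Wishart matrix. For fixed $\gamma$ it tends to $(1-(1+\gamma)^{-1/2})^2\approx\gamma^2/4$ [Silverstein 1985]. The two models have the same threshold in terms of parameters, but the multilinear one stays far closer to piling beyond it.

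### 2.4 Approximate Solutions and Their Conditioning

The proofs rest on two lemmas. Fix a balanced core $G$, and draw the $U_j$ in Equation (2) independently and uniformly. Let $\langle\cdot\rangle$ denote the average over this draw, and over an independent copy $X'$ when one appears. For $\varepsilon>0$, define
$$\phi(X)=(1+\varepsilon^{-2})^{qN/2}\exp\big(-\|ZX\|_F^2/(2\varepsilon^2)\big). \tag{3}$$
For fixed $X$, we have $\mathbb E\phi(X)=1$. Reweighting the law of $Z$ by $\phi(X)$ makes the entries of $ZX$ independent $\mathcal N(0,\varepsilon^2/(1+\varepsilon^2))$ variables and leaves the law of $Z(I-XX^T)$ unchanged. We call this the *tilted law*.

Put $w_j=\ell_j(r_j-2\ell_j-1)$ and $W=\sum_jw_j$. Note that $D-W$ is a positive constant. The first lemma, proved in Appendix A, supplies approximate solutions.

LEMMA 2.1. *For every $\eta>0$ there are $\gamma_0,c,C>0$, which also depend on $\eta$, such that the following holds for large $r$. Suppose that*
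$$0<\tilde\gamma\le\gamma_0,\qquad qN\le(1+\tilde\gamma)W,\qquad 0<\varepsilon\le\tfrac12,\qquad \tilde\gamma\log\varepsilon^{-2}\le H-\eta .$$
*Then $\operatorname{Var}\langle\phi\rangle\le Cr^{1-m}$, and*
$$\mathbb E\big\langle\phi(X)\phi(X')\,\mathbf 1\{\|X^TX'\|\ge\tfrac12\}\big\rangle\le e^{-cr}.$$

Next, fix $X$ as in Equation (2). Consider $\Delta=(\Delta_0,\Delta_1,\dots,\Delta_m)$ with $G^T\Delta_0=0$ and $U_j^T\Delta_j=0$. The matrix
$$X(\Delta)=\Big(\bigotimes_j(U_j+\Delta_j)\Big)(G+\Delta_0)$$
is a basis of a member of $\mathcal M$. Its linear part is
$$\iota(\Delta)=\Big(\bigotimes_jU_j\Big)\Delta_0+\sum_j(U_1\otimes\cdots\otimes\Delta_j\otimes\cdots\otimes U_m)G .$$
The column spaces of these $m+1$ terms are orthogonal to one another and to that of $X$. Hence
$$\iota(\Delta)^T\iota(\Delta)=\Delta_0^T\Delta_0+\sum_jG^T(\Delta_j^T\Delta_j)^{(j)}G . \tag{4}$$
By balance, $\|\iota(\Delta)\|_F^2=\|\Delta_0\|_F^2+\sum_j(q/\ell_j)\|\Delta_j\|_F^2$. The range $T$ of $\iota$ therefore has dimension $D$.

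Define $J:T\to\mathbb R^{N\times q}$ by $J\delta=Z\delta$. Its adjoint is $J^*Y=\Pi_T(Z^TY)$, where $\Pi_T$ is the orthogonal projection onto $T$. The second lemma, proved in Appendix B, shows that $J$ has a right inverse of polynomial norm.

LEMMA 2.2. *Let $N=\lfloor D/q\rfloor$. With probability at least $1-Cr^{-m}$, we have $\|J^*Y\|_F\ge r^{-2m-2}\|Y\|_F$ for all $Y\in\mathbb R^{N\times q}$.*

## 3. APPLICATIONS

Throughout this section, the assumptions of Section 2 remain in force.

### 3.1 Condition C1 after a Learned Projection

Let $k\ge2$. For data reduced by a projection $L$, the following are equivalent:

- Condition C1 holds, and the between-class scatter has rank $k-1$.
- The LDA criterion $\operatorname{trace}((L^TS_tL)^+L^TS_bL)$ attains its upper bound $k-1$.
- Least squares fits the indicator matrix $Y_3$ of Ye et al. [2008] exactly.

Indeed, the criterion is a sum of at most $k-1$ nonzero eigenvalues, each at most one. The ranks of the total and within-class scatter differ by the number of eigenvalues equal to one. The mean squared residual of the regression is $k-1$ minus the criterion. We call such an $L$ *perfect*.

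COROLLARY 3.1. *Suppose the format $(\ell_1,\dots,\ell_m;k-1)$ is balanced. If*
$$n\le p+1+\frac1{k-1}\sum_j\ell_j(r_j-\ell_j), \tag{5}$$
*then a perfect projection exists with probability at least $1-Cr^{1-m}$. Otherwise, almost surely none exists.*

PROOF. Inequality (5) is $qN\le D$ with $q=k-1$. A projection is perfect exactly when its range contains a piled $(k-1)$-dimensional subspace on which $S_b$ is positive definite. Choose a piled subspace as a measurable function of $Z$. The centroids are independent of $Z$ and have a nondegenerate Gaussian law, so $S_b$ is almost surely positive definite on it. Now apply Theorem 2.1. □

Ye et al. [2008, Appendix D] project only the rows, from $r_1$ to $\ell$. The rows of any $k-1$ reduced matrices span at most $(k-1)\ell$ dimensions, so this is case (iii) of Proposition 2.1. The threshold is
$$n\le\ell r_2+1+\frac{\ell(r_1-\ell)}{k-1}.$$
The last term is the exact effect of allowing the projection to depend on the data.

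### 3.2 The Singularity Problem of Two-Dimensional LDA

The algorithm of Ye et al. [2004] alternates between $L_1$ and $L_2$. When the other factor is fixed independently of the data, the two scatter matrices that it inverts are almost surely nonsingular if
$$N\ge\max\{r_1/\ell_2,\ r_2/\ell_1\}.$$
Theorem 2.1 with $q=p$ shows that this does not make the joint problem nondegenerate. With probability at least $1-C/r$, some pair $(L_1,L_2)$ makes the *entire* reduced within-class scatter vanish as long as
$$N\le\frac{r_1-\ell_1}{\ell_2}+\frac{r_2-\ell_2}{\ell_1}.$$
For square images and $\ell_1=\ell_2$, the true threshold is asymptotically twice the one suggested by the individual steps.

### 3.3 Low-Rank Matrices and Real Tensor Rank

COROLLARY 3.2. *Fix $t\ge1$. A set of $N$ independent standard Gaussian linear measurements almost surely determines every real $r_1\times r_2$ matrix of rank at most $t$ if $N\ge2t(r_1+r_2-2t)$. For any smaller $N$, it does so with probability at most $C/r$.*

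PROOF. Recovery fails exactly when the kernel contains a nonzero matrix of rank at most $2t$. Apply Theorem 2.1 to the format $(2t,2t;1)$, for which $D=2t(r_1+r_2-2t)-1$. □

The sufficiency of this number is due to Eldar et al. [2012]. Xu [2018] proved its necessity over the complex numbers and for special real sizes, and gave a real example that uses fewer measurements. Corollary 3.2 shows that such examples have vanishing probability.

COROLLARY 3.3. *Let $t=(r_1-1)(r_2-1)+1$. A standard Gaussian $r_1\times r_2\times t$ tensor has real rank $t$ with probability at least $1-C/r$.*

PROOF. The slices span a uniformly random subspace of codimension $r_1+r_2-2$. The rank equals $t$ exactly when this subspace is spanned by real matrices of rank one. Theorem 2.1 with the format $(1,1;1)$ gives at least $e^{cr}\ge t$ pairwise nonproportional such matrices when $r$ is large. By the general position theorem [Arbarello et al. 1985, Chapter III], a generic zero-dimensional linear section of an irreducible nondegenerate projective variety is in linearly general position. Hence, almost surely, any $t$ of these matrices span the subspace. □

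Breiding et al. [2025] expressed the rank probabilities for these sizes through the number of real intersection points. Corollary 3.3 determines their limit for bounded aspect ratios.

## 4. DISCUSSION

We have found the exact sample size at which a learned multilinear projection can no longer pile the data, and the rate at which near-piling fades beyond it. This extends the analysis of condition C1 from fixed features to learned ones.

The results have several limitations. They show that piling projections exist, but not that a particular algorithm finds them. The format is fixed as the arrays grow, and the constants are not explicit. The Gaussian model and the separable covariance are used in an essential way. Finally, the example in Section 2.3 shows that an unbalanced format can have a smaller threshold, caused by a subspace of smaller format. Whether such subspaces are the only obstruction remains open.

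## APPENDIX

Throughout the appendix, $r$ is sufficiently large.

### A. Proof of Lemma 2.1

PROOF. Put $s=(1+\varepsilon^2)^{-1}$, $M=X^TX'$, and $M_j=U_j^TU_j'$, so that $M=G^T(\bigotimes_jM_j)G$. A Gaussian integral in the singular bases of $M$ gives
$$\mathbb E\,\phi(X)\phi(X')=K:=\det(I-s^2MM^T)^{-N/2}.$$
The $M_j$ are independent corners of uniformly random orthogonal matrices. Their joint density on $\{\max_j\|M_j\|<1\}$ is
$$f=c_*\prod_j\det(I-M_jM_j^T)^{(r_j-2\ell_j-1)/2}.$$
Integrating over $\{\max_j\|M_j\|_F\le r^{-1/2}\}$ shows that $c_*\le Cr^{\nu/2}$, where $\nu=\sum_j\ell_j^2$. We will prove that
$$Kf\le Cr^{\nu/2}\exp\Big(-cr\sum_j\|M_j\|_F^2\Big). \tag{6}$$

*Reduction to scalars.* Let $B=I-s^2\bigotimes_jM_jM_j^T$. Since $GG^T\preceq I$, we have $I-s^2MM^T\succeq G^TBG$. Jensen's inequality, applied along each eigenvector of $G^TBG$, gives
$$\log\det(G^TBG)\ge\operatorname{trace}(G^T(\log B)G).$$
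Choose an orthonormal eigenbasis $(v_{j,i})_i$ of each $M_jM_j^T$. Give the tuple $(i_1,\dots,i_m)$ the probability
$$\pi(i_1,\dots,i_m)=q^{-1}\|G^T(v_{1,i_1}\otimes\cdots\otimes v_{m,i_m})\|^2,$$
and let $x_j\in[0,1)$ be the eigenvalue belonging to $v_{j,i_j}$. Since $G$ is balanced, each index $i_j$ is uniform under $\pi$. It follows that
$$\log K\le-\frac{qN}2\,\mathbb E_\pi\log\Big(1-s^2\prod_jx_j\Big),\qquad \log\frac f{c_*}=\frac12\sum_jw_j\,\mathbb E_\pi\log(1-x_j).$$
With $a_j=w_j/W$, we obtain $Kf\le c_*\exp(-\frac W2\mathbb E_\pi g)$, where
$$g=(1+\tilde\gamma)\log\Big(1-s^2\prod_jx_j\Big)-\sum_ja_j\log(1-x_j).$$
Since $\mathbb E_\pi x_j=\|M_j\|_F^2/\ell_j$, Equation (6) will follow from $g\ge c\sum_jx_j$.

*The scalar inequality.* Put $y=1-\prod_jx_j$ and $g_0=\log y-\sum_ja_j\log(1-x_j)$. As $1-s^2\ge\varepsilon^2$, we have
$$g\ge g_0+\tilde\gamma\log\max\{y,\varepsilon^2\}. \tag{7}$$
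We bound $g_0$ in two ways. First, with cyclic indices,
$$y\ge1-x_jx_{j+1}\ge\sqrt{(1-x_j^2)(1-x_{j+1}^2)},$$
so $y^m\ge\prod_j(1-x_j^2)$. Also $y\ge1-x_j$ for every $j$. Let $a_*=\min_ja_j$, which is bounded below by a positive constant. Writing $y=y^{ma_*}\prod_jy^{a_j-a_*}$ gives
$$g_0\ge a_*\sum_j\log(1+x_j)\ge\frac{a_*}2\sum_jx_j . \tag{8}$$
Second, the weighted inequality of arithmetic and geometric means gives
$$y=\sum_j(1-x_j)\prod_{i<j}x_i\ \ge\ (1-y)\sum_j(1-x_j)\ \ge\ (1-y)\prod_j\Big(\frac{1-x_j}{a_j}\Big)^{a_j}.$$
Since $a_j=\alpha_j+O(1/r)$, this yields
$$g_0\ge H-\eta/4+\log(1-y). \tag{9}$$

Set $y_0=1-e^{-\eta/4}$. If $y\le y_0$, Equations (7) and (9) give $g\ge\eta/2\ge\frac{\eta}{2m}\sum_jx_j$. If $y>y_0$, then $-\log y\le(1-y)/y_0\le x_1/y_0$. In that case, Equations (7) and (8) give $g\ge\frac{a_*}4\sum_jx_j$, provided that $\gamma_0\le a_*y_0/4$. This proves Equation (6).

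*Integration.* Let $u=\prod_j\|M_j\|_F^2$, so that $\|M\|^2\le u$. If $u\le1/2$, then $K-1\le K\log K\le CruK$. If $u>1/2$, then $K-1\le2uK$. Equation (6) therefore gives
$$\operatorname{Var}\langle\phi\rangle=\int(K-1)f\le Cr\int u\,Kf\le Cr^{1-m}.$$
Finally, $\|M\|\ge1/2$ forces $\|M_1\|_F\ge1/2$. The integral of Equation (6) over that region is at most $e^{-cr}$. □

### B. Proof of Lemma 2.2

We use the following consequence of Bürgisser et al. [2008, Theorem 1.1]. If $F$ is a nonzero homogeneous polynomial on $\mathbb R^\nu$ and $z$ is standard Gaussian, then for every $\theta>0$,
$$\mathbb P\big(\operatorname{dist}(z,\{F=0\})\le\theta\|z\|\big)\le C_0\,\nu\,\theta\deg F, \tag{10}$$
where $C_0$ is an absolute constant.

PROOF. *Step 1: Splitting into blocks.* Let $Q$ be an orthogonal projector of rank $a$ on $\mathbb R^q$. The matrix $\tau_j(Q)$ has trace $a$ and lies between $0$ and $(q/\ell_j)I$. Hence
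$$\operatorname{rank}\tau_j(Q)\ge a\ell_j/q .$$
Call $Q$ *tight* if equality holds for all $j$. Equivalently, $\tau_j(Q)=(q/\ell_j)P_j$ for orthogonal projectors $P_j$. For tight $Q$,
$$\|(I-P_j)^{(j)}GQ\|_F^2=\operatorname{trace}\big((I-P_j)\tau_j(Q)\big)=0,$$
and likewise $P_j^{(j)}G(I-Q)=0$. Thus $GQ=P_j^{(j)}G$, and
$$\iota(\Delta)Q=\iota(\Delta_0Q,\Delta_1P_1,\dots,\Delta_mP_m).$$
Consequently $TQ\subseteq T$, $\dim(TQ)=aD/q\ge aN$, and $J^*(YQ)=(J^*Y)Q$.

The identity is tight, and the difference of two nested tight projectors is tight. So $I_q$ is a sum of mutually orthogonal minimal nonzero tight projectors, and $J^*$ splits accordingly. It suffices to fix one such $Q$, of rank $a$, and to consider $Y=YQ$ with $\|Y\|_F=1$. Let $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$ denote the singular values.

*Step 2: Nearly rank-deficient $Y$.* We claim that, for some constant $t>0$, with probability at least $1-Ce^{-r}$,
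$$\sigma_a(Y)<t\quad\text{implies}\quad\|J^*Y\|_F\ge t\sqrt r . \tag{11}$$
This is vacuous for $a=1$, so let $a\ge2$. The columns of the elements of $T$ lie in a fixed subspace of dimension $O(r)$. Hence $\|J\|\le C\sqrt r$ with probability at least $1-e^{-r}$, and we work on this event.

No projector $Q'\preceq Q$ of rank $b\in[1,a-1]$ is tight. By compactness, there is therefore a constant $c_0>0$ with the following property. For every such $Q'$, the number $\ell_j'$ of eigenvalues of $\tau_j(Q')$ above $c_0$ is at least $b\ell_j/q$, and the inequality is strict for some $j$. The gap is then at least $1/q$, so
$$\sum_j\ell_j'(r_j-\ell_j)\ge h:=bN+\lceil r/(2q)\rceil .$$

Now fix $Y_0=Y_0Q$ of rank $b$ with $\sigma_b(Y_0)\ge u$, and let $Q'$ project onto its row space. By Equation (4), the covariance form of the Gaussian vector $J^*Y_0$ at $\delta=\iota(\Delta)$ is
$$\operatorname{trace}(\delta^T\delta\,Y_0^TY_0)\ge u^2\sum_j\operatorname{trace}\big(\Delta_j^T\Delta_j\,\tau_j(Q')\big).$$
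The covariance thus has at least $h$ eigenvalues that are at least $cu^2$. Since $h\ge r/(2q)$, it follows that for every $v>0$,
$$\mathbb P\big(\|J^*Y_0\|_F\le v\sqrt r\big)\le(Cv/u)^h. \tag{12}$$

We choose constants $q^{-1/2}=t_0>t_1>\cdots>t_{a-1}=t$ in turn. If $\sigma_a(Y)<t$, there is some $b\in[1,a-1]$ with $\sigma_b(Y)\ge t_{b-1}$ and $\sigma_{b+1}(Y)<t_b$. Then $Y$ is within $\sqrt q\,t_b$ of the set
$$\{Y_0=Y_0Q:\ \operatorname{rank}Y_0=b,\ \|Y_0\|_F\le1,\ \sigma_b(Y_0)\ge t_{b-1}\}.$$
This set contains a $t_b$-net of size at most $(C/t_b)^{b(N+q)}$. If $Y$ violates Equation (11), some point of the net has $\|J^*Y_0\|_F\le Ct_b\sqrt r$. By Equation (12), the probability of this is at most
$$(C/t_b)^{b(N+q)}(Ct_b/t_{b-1})^h\le(C/t_{b-1})^{Cr}\,t_b^{\,r/(3q)} .$$
A sufficiently small constant $t_b$ makes this at most $e^{-r}$. This proves the claim.

*Step 3: The remaining $Y$.* Let $\mathcal S$ be the set of $Z$ for which $J^*Y=0$ has a nonzero solution $Y=YQ$. For fixed $Y$ of rank $a$, the map $Z\mapsto J^*Y$ is onto $TQ$, because $Z^T=\delta Y^+$ is sent to $\delta\in TQ$. So $J^*Y=0$ imposes at least $aN$ independent linear conditions on $Z$, whereas unit matrices $Y$ have only $aN-1$ parameters. Solutions of rank $a$ therefore exist only for a null set of $Z$.

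Together with Step 2, this shows that $\mathcal S\ne\mathbb R^{N\times d}$. Hence $\mathcal S$ lies in the zero set of a minor that is a nonzero homogeneous polynomial of degree $aN$.

Suppose that Equation (11) holds and that $\delta=J^*Y$ has $\|\delta\|_F<r^{-2m-2}$. Then $\sigma_a(Y)\ge t$. The matrix $Z'=Z-(\delta Y^+)^T$ satisfies $\Pi_T(Z'^TY)=0$, so
$$\operatorname{dist}(Z,\mathcal S)\le r^{-2m-2}/t .$$
We have $\|Z\|_F\ge1$ except with probability $e^{-r}$, and $Nd\cdot aN\le Cr^{m+2}$. Equation (10) now bounds the probability of this event by $Cr^{-m}$. □

### C. Proof of Theorem 2.1

PROOF. (a) The set $\mathcal M$ is semialgebraic, of dimension at most $D$. Each member is piled on a linear space of matrices $Z$ of codimension $qN$. The matrices that pile some member thus form a set of dimension at most $Nd-qN+D<Nd$, which has probability zero.

(b) Adding rows to $Z$ can only remove solutions, so we may assume $N=\lfloor D/q\rfloor$. Take $\varepsilon=e^{-\sqrt r}$ and $\tilde\gamma=D/W-1=O(1/r)$. The entropy $H$ is bounded below by a positive constant, and $\tilde\gamma\log\varepsilon^{-2}\to0$, so Lemma 2.1 applies.

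Call $(U_1,\dots,U_m)$ *good* if $\|ZX\|_F^2\le2\varepsilon^2qN$ and the conclusion of Lemma 2.2 holds there. The map $J$ depends only on $Z(I-XX^T)$. Under the tilted law, a given point is therefore good with probability at least $1-Cr^{-m}$. This means that
$$\mathbb E\langle\phi\,\mathbf 1\{\text{not good}\}\rangle\le Cr^{-m}.$$
By Lemma 2.1 and the inequalities of Chebyshev and Markov, the following hold together with probability at least $1-Cr^{1-m}$:
$$\langle\phi\,\mathbf 1\{\text{good}\}\rangle\ge\tfrac14,\qquad \big\langle\phi(X)\phi(X')\mathbf 1\{\|X^TX'\|\ge\tfrac12\}\big\rangle\le e^{-cr},\qquad \|Z\|_F\le r^{m+1}. \tag{13}$$

Assume Equation (13), and fix a good point. Write
$$ZX(\Delta)=ZX+Z\iota(\Delta)+E(\Delta),$$
where $\|E(\Delta)\|_F\le Cr^{m+1}\|\Delta\|_F^2$ for $\|\Delta\|_F\le1$. The map $\Delta\mapsto Z\iota(\Delta)$ has a right inverse $R$ of norm at most $Cr^{2m+2}$. On the ball $\|\Delta\|_F\le\sqrt\varepsilon$, the continuous map
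$$\Delta\mapsto-R\big(ZX+E(\Delta)\big)$$
takes values of norm at most $r^C\varepsilon\le\sqrt\varepsilon$. By Brouwer's theorem it has a fixed point, and there $ZX(\Delta)=0$. So every good $X$ lies within $C\sqrt\varepsilon$ of a basis of a piled member.

Suppose the number $\Lambda$ of piled members is finite, and assign each good point to the nearest one. Two points with the same assignment satisfy $\|X^TX'\|\ge1/2$. The Cauchy–Schwarz inequality and Equation (13) give $1/16\le\Lambda e^{-cr}$. Decreasing $c$ completes the proof. □

### D. Proof of Theorem 2.2

PROOF. Fix a small $\eta>0$. Constants below may depend on $\eta$.

*Upper bound on $\omega$.* Take $\varepsilon^2=\exp(-(H-2\eta)/\gamma)$. Since $\gamma r\to\infty$, we have $\tilde\gamma=qN/W-1=\gamma(1+o(1))$. Lemma 2.1 gives $\langle\phi\rangle\to1$ in probability. By the tilted law, the points with $\|ZX\|_F^2>2\varepsilon^2qN$ contribute $o(1)$ to $\mathbb E\langle\phi\rangle$. Hence $\omega\le2\varepsilon^2$ with probability tending to one.

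*Lower bound on $\omega$.* Take $\varepsilon^2=\exp(-(H+2\eta)/\gamma)$. From now on, $\langle\cdot\rangle$ also averages over an independent uniform core. Still $\mathbb E\langle\phi\rangle=1$, so $\langle\phi\rangle\le r$ with probability tending to one. We show that one very accurate solution would make $\langle\phi\rangle$ exponentially large.

Fix any $U=(U_1,\dots,U_m)$ and any core $G$, balanced or not. Use the coordinates of Section 2.4 with $\Delta_0=0$. They have dimension $D_1=\sum_j\ell_j(r_j-\ell_j)$, and Equation (4) remains valid. The uniform law of the subspace spanned by $U_j+\Delta_j$ has the matrix Cauchy density
$$\kappa_j\det(I+\Delta_j^T\Delta_j)^{-r_j/2},\qquad \kappa_j=\Big(\frac{r_j}{2\pi e}\Big)^{\ell_jr_j/2}e^{o(r)},$$
where the estimate of $\kappa_j$ is Stirling's formula. Put $\kappa=\prod_j\kappa_j$.

The set $\{\|\Delta_j\|\le1\}$ has volume at least $\kappa_j^{-1}e^{-o(r)}$. To see this, note that a standard Gaussian matrix of this shape typically has spectral norm $(1+o(1))\sqrt{r_j}$, and its density at typical points is $(2\pi e)^{-\ell_jr_j/2}e^{o(r)}$.

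*Step 1: A uniform local estimate.* Let $J_1\Delta=Z\iota(\Delta)$. For $\zeta>0$, define
$$\Psi(U,G)=\log\Big(\kappa\int\exp\big(-\tfrac12\|J_1\Delta\|_F^2-\tfrac12\zeta r\|\Delta\|_F^2\big)\,d\Delta\Big).$$
We claim that, for a suitable constant $\zeta$, with probability tending to one,
$$\Psi(U,G)\ge-(H+\eta)D/2\quad\text{for all }U,G. \tag{14}$$

Fix a constant $\lambda>0$, and restrict the integral to the set where $\|\Delta_j\|^2\le\lambda\alpha_j$ for all $j$. There Equation (4) gives $\iota(\Delta)^T\iota(\Delta)\preceq\lambda I$, so
$$\mathbb E\exp\big(-\tfrac12\|J_1\Delta\|_F^2\big)\ge(1+\lambda)^{-qN/2}.$$
Using the volume estimate and $qN=(1+o(1))D$, we find
$$\log\mathbb Ee^{\Psi}\ge-\frac D2\big(H+\log(1+1/\lambda)+C\zeta\lambda+o(1)\big).$$
Choose $\lambda$ large and then $\zeta$ small, so that the right side is at least $-(H+\eta/2)D/2$.

Up to an additive constant, $\Psi=-\frac12\log\det(J_1^TJ_1+\zeta rI)$. Its gradient in $J_1$ has rank $O(r)$ and spectral norm at most $(\zeta r)^{-1/2}$. The linear map $Z\mapsto J_1$ has bounded norm with respect to Frobenius norms. Hence $\Psi$ is a $C$-Lipschitz function of $Z$. Gaussian concentration gives
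$$\mathbb E\Psi\ge\log\mathbb Ee^\Psi-C,\qquad \mathbb P\big(\Psi<\mathbb E\Psi-r^{3/4}\big)\le e^{-cr^{3/2}}.$$

To compare different $(U,G)$, replace $\Delta_j$ in $J_1$ by $(I-U_jU_j^T)\Delta_j$, with $\Delta_j$ unrestricted. This changes the log-determinant by a term independent of $(U,G)$ and makes $J_1$ a polynomial of bounded degree in $(U,G)$. On the event $\|Z\|_F\le r^{m+1}$, the function $\Psi$ is therefore $r^C$-Lipschitz in $(U,G)$. A union bound over a net of size $e^{O(r\log r)}$ proves Equation (14).

*Step 2: The weight near an accurate solution.* A standard net argument on the product of spheres shows that, with probability tending to one,
$$\|Z(v_1\otimes\cdots\otimes v_m)\|\le C\sqrt r\quad\text{for all unit vectors }v_j. \tag{15}$$
Assume Equations (14) and (15), and suppose that $\omega\le\gamma\varepsilon^2$. Then some $X_0=(\bigotimes_jU_j)G$ has $\|ZX_0\|_F=o(\varepsilon\sqrt r)$.

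By Markov's inequality, at least half of the Gaussian integral defining $\Psi(U,G)$ comes from
$$\mathcal B=\{\Delta:\ \|J_1\Delta\|_F^2+\zeta r\|\Delta\|_F^2\le2D_1\}.$$
For $\Delta\in\mathcal B$ and a core $G'$ with $\|G'-G\|_F\le\varepsilon^2$, put
$$X=\Big(\bigotimes_j(U_j+\varepsilon\Delta_j)(I+\varepsilon^2\Delta_j^T\Delta_j)^{-1/2}\Big)G'.$$
Since $\Delta$ is bounded on $\mathcal B$, each column of $X-X_0-\varepsilon\iota(\Delta)$ is a sum of boundedly many product vectors of norm $O(\varepsilon^2)$. As $\varepsilon\to0$, Equation (15) gives, uniformly on $\mathcal B$,
$$\varepsilon^{-2}\|ZX\|_F^2\le\|J_1\Delta\|_F^2+o(r).$$

The density of the subspaces at $\varepsilon\Delta$ is $\kappa e^{-o(r)}$. Given the subspaces, the core is uniform in any choice of orthonormal bases, so the allowed cores $G'$ have measure at least $\varepsilon^C$. Integrating Equation (3) over these points yields
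$$\langle\phi\rangle\ge\varepsilon^{-qN+D_1+C}\,e^{\Psi(U,G)-o(r)}.$$
Since $\gamma r\to\infty$, we have $qN-D_1-C=(1+o(1))\gamma D$. By the choice of $\varepsilon$ and Equation (14),
$$\langle\phi\rangle\ge\exp\big((\eta-o(1))D/2\big).$$
This contradicts $\langle\phi\rangle\le r$. Hence $\omega>\gamma\varepsilon^2$ with probability tending to one. Since $\gamma\log(1/\gamma)\to0$ and $\eta$ was arbitrary, the two bounds prove the theorem. □
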